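# Characterization of the count distributions that can be approximated by Hermite models

Claude

*Autonomous unpublished manuscript*

The $r$th-order Hermite models are closed under addition and under binomial subsampling. We study what they can fit when their full parameter domain, negative values included, is used. A count distribution is a limit of Hermite distributions if and only if its probability generating function has no zero in the open unit disc. Let $Q$ and $R$ be the radii of convergence of this function and of its logarithm. If $R>1$ and the $n$th root of the $n$th probability converges, the best error $\Delta_r$ at order $r$ satisfies $\limsup\Delta_r^{1/r}=e^{-\gamma}$, where $1/\gamma=2/\log R-1/\log Q$. We also show that the infimum of the dispersion index at order $r$ lies between two constant multiples of $1/r$.

## 1. Introduction

When a characterization theorem singles out a statistical model, one needs to know which data the model is able to describe. Puig and Valero [14] considered count models parameterized continuously by their first $r$ factorial cumulants. They proved that closure under addition and under binomial subsampling forces the probability generating function (pgf) to be

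$$\exp\Big\{\sum_{k=1}^r a_k(t^k-1)\Big\}.\tag{1}$$

These are the $r$th-order Hermite distributions of Milne and Westcott [12]; the case $r=2$ is due to Kemp and Kemp [8]. For applications, Puig and Valero take all $a_k\ge0$ and choose $r$ by successive likelihood ratio tests. With this restriction the variance is never below the mean, and the limits obtained by increasing $r$ are just the compound Poisson distributions (see Feller [3], Chapter XII).

The restriction is not part of their characterization, and it has been known since Lévy [10] that (1) can be a pgf when some $a_k$ are negative. This raises three questions about the unrestricted models. Which count distributions can they approximate? How large must the order be? How underdispersed can they be?

The closest earlier work gives up either the finiteness of $r$ or the positivity of the probabilities. Zhang, Liu and Li [15] show that a pgf has the form (1) with $r=\infty$ and $\sum|a_k|<\infty$ exactly when it has no zero in the closed unit disc. Lindner, Pan and Sato [11] obtain a corresponding result on the integers and prove that quasi-infinitely divisible laws are dense among all laws on the line. Truncation of the series in the exponent gives the signed compound Poisson approximations of Kornya [9], Presman [13] and Hipp [6]; see also Barbour and Čekanavičius [1]. These are in general signed measures, so they do not belong to any statistical model.

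In this paper both requirements are kept. Section 2 develops the tools, chiefly Proposition 2, which turns a truncated series into a true pgf by a small correction. The main results are in Section 3. Theorem 1 identifies the limits of Hermite distributions as the distributions whose pgf has no zero in the open unit disc. By Corollary 1, every count distribution becomes such a limit after enough subsampling.

Theorem 2 gives the exact exponential rate of approximation when the logarithm of the pgf is analytic beyond the unit circle and the probabilities have a regular tail. In particular, for entire pgfs that have zeros, all outside the closed unit disc, positivity halves the exponent achieved by signed approximations. Theorem 3 shows that underdispersion first occurs at order four, and that the infimum of the ratio of variance to mean is of exact order $1/r$.

## 2. Hermite distributions with negative parameters

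We first fix the model and some notation.

**Definition 1.** *The model $\mathcal H_r$ consists of all count distributions with pgf $\exp\{P(t)-P(1)\}$, where $P(t)=\sum_{k=1}^r a_kt^k$ is a real polynomial. A member of some $\mathcal H_r$ is called a Hermite distribution.*

Thus $P$ defines a member of $\mathcal H_r$ exactly when $e^P$ has non-negative Taylor coefficients. The models are nested, and the cumulants are $\kappa_s=\sum k^sa_k$. We write $\mu=\kappa_1$ and $\sigma^2=\kappa_2$. For any real polynomial $P$, put

$$W_P(x,\theta)=P(x)-\operatorname{Re}P(xe^{i\theta})=\sum_k a_kx^k(1-\cos k\theta),\qquad x>0,\ |\theta|\le\pi .$$

**Lemma 1.** *If $P(t)$ defines a member of $\mathcal H_r$, so does $P(xt)$ for every $x>0$. Moreover, $W_P\ge0$.*

**Proof.** The entire function $e^{P(xt)}$ has non-negative coefficients, so its modulus on $|t|=1$ is largest at $t=1$. □

We shall use the following inequalities, valid for $|\theta|\le\pi$:

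$$1-\cos\theta\ge\frac{2\theta^2}{\pi^2},\qquad 2-\cos(r-1)\theta-\cos r\theta\ge2-2\cos\frac\theta2\ge\frac{\theta^2}{\pi^2}.\tag{2}$$

The next lemma is a form of the saddle-point method (Hayman [5]) in which the dependence on the degree is explicit.

**Lemma 2.** *Let $P(t)=\sum_{k=1}^ra_kt^k$ be real, and let $x>0$ be such that $xP'(x)=n$ is a positive integer. Suppose that*

$$S\ge\max\Big(1,\sum|a_k|x^k\Big),\qquad W_P(x,\theta)\ge D\theta^2\ \ (|\theta|\le\pi),\qquad D^7\ge r^{14}S^5 .$$

*Then the coefficient of $t^n$ in $e^{P(t)}$ is positive.*

**Proof.** By Cauchy's formula, the coefficient is a positive multiple of

$$I=\int_{-\pi}^{\pi}e^{-W_P(x,\theta)}\cos\psi(\theta)\,d\theta,\qquad \psi(\theta)=\sum a_kx^k(\sin k\theta-k\theta).$$

We have $W_P\le r^2S\theta^2/2$ and $|\psi|\le r^3S|\theta|^3/6$. Use $\cos\psi\ge1-\psi^2/2$, and restrict the integral of $e^{-W_P}$ to $|\theta|\le1/(r\sqrt S)$. This gives

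$$I\ge\frac{2e^{-1/2}}{r\sqrt S}-\frac{r^6S^2}{72}\,\Gamma(7/2)D^{-7/2}\ge\frac{2e^{-1/2}-\Gamma(7/2)/72}{r\sqrt S}>0.\qquad□$$

A first consequence is an approximate converse of Lemma 1. Results of this type go back to Lévy [10]; see De Angelis [2] for large powers of analytic functions.

**Proposition 1.** *Let $r\ge4$, let $P(t)=\sum_{k=1}^ra_kt^k$ satisfy $W_P\ge0$, and let $\eta>0$. Put $\tilde P(t)=P(t)+\eta(t+t^{r-1}+t^r)$. Then $\lambda\tilde P$ defines a member of $\mathcal H_r$ for all sufficiently large $\lambda$.*

**Proof.** Letting $x\to0$ and $x\to\infty$ in $W_P\ge0$ gives $a_1\ge0$ and $a_r\ge0$. Hence, for each $n\ge r$, there is an $x>0$ with $\lambda x\tilde P'(x)=n$. By (2), the first two hypotheses of Lemma 2 hold for $\lambda\tilde P$ with

$$D=\lambda\eta\pi^{-2}\max(x,x^{r-1}),\qquad S=\lambda\Big(3\eta+\sum|a_k|\Big)\max(x,x^r)\ge n/r .$$

Up to a positive factor independent of $n$ and $\lambda$, the ratio $D^7/S^5$ equals $(\lambda x)^2$ if $x\le1$, and $\lambda^2x^{2r-7}$ if $x\ge1$. The first quantity is at least a constant times $n^2$, and the second is at least $\lambda^2$. So there are $n_0$ and $\lambda_0$ such that Lemma 2 applies whenever $n\ge n_0$ and $\lambda\ge\lambda_0$.

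For each $n<n_0$, the $n$th coefficient of $e^{\lambda\tilde P}$ is a polynomial in $\lambda$ with leading coefficient $(a_1+\eta)^n/n!>0$. It is therefore positive for large $\lambda$. □

Now let $X$ be any count random variable, with pgf $\Phi(t)=\sum p_nt^n$. Let $Q$ be the radius of convergence of $\Phi$, and let $R$ be that of

$$\log\Phi(t)=\sum_{k\ge0}\ell_kt^k,$$

with $R=0$ if $p_0=0$. Thus $R$ is the smallest modulus of a zero of $\Phi$ in $|t|<Q$, and $R=Q$ if there is no such zero.

For a power series, $\|\cdot\|$ denotes the sum of the absolute values of the coefficients. This norm is submultiplicative, and on differences of pgfs it is twice the total variation distance. The best error at order $r$ is

$$\Delta_r=\inf\{\|\Psi-\Phi\|:\ \Psi\text{ is the pgf of a member of }\mathcal H_r\}.$$

From now on, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $r$, on the indices of coefficients, or on $\Psi$.

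**Proposition 2.** *Let $R>1$, $0<\alpha<\log R$ and $g>0$. Assume one of the following conditions:*

(i) *$g<\alpha/2$;*

(ii) *for some $\beta>\alpha$ and some $n_0$, we have $p_n\ge e^{-\beta n}$ for all $n\ge n_0$, and $g<\alpha\beta/(2\beta-\alpha)$.*

*Then, for all sufficiently large $r$, the polynomial*

$$P_r(t)=\sum_{k=1}^{r-2}\ell_kt^k+\varepsilon\sum_{k=1}^rt^k,\qquad\varepsilon=e^{-gr},$$

*defines a member of $\mathcal H_r$. Moreover, $\Delta_r\le Cre^{-gr}$.*

**Proof.** In both cases $g<\alpha$, and $M=\sum_{k\ge1}|\ell_k|e^{\alpha k}$ is finite. The series $h=P_r-P_r(1)-\log\Phi$ satisfies $\|h\|\le2(r\varepsilon+Me^{-\alpha(r-1)})$, and $\|\Phi e^h-\Phi\|\le e^{\|h\|}-1$. So the bound on $\Delta_r$ will follow once we show that the coefficients $e_n$ of $e^{P_r}$ are non-negative.

*Moderate values of $n$.* Write

$$\exp\Big\{\sum_{k=1}^{r-2}\ell_kt^k\Big\}=\sum A_mt^m,\qquad \exp\Big\{\varepsilon\sum_{k=1}^rt^k\Big\}=\sum B_nt^n,$$

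with $B_n=0$ for $n<0$. Then $A_m=p_m/p_0\ge p_m$ for $m\le r-2$, and $|A_m|\le e^{M-\alpha m}$ for every $m$. Putting $G_n=\sum_{i=0}^{r-2}A_iB_{n-i}$, which is a sum of non-negative terms, we obtain

$$e_n\ge G_n-e^M\sum_{m\ge r-1}e^{-\alpha m}B_{n-m}.\tag{3}$$

The Panjer recursion $nB_n=\varepsilon\sum_{k=1}^rkB_{n-k}$ (Lemma 2 of [14]) shows that $B_{n-k}\le(n/\varepsilon)B_n$ for $n\ge1$ and $1\le k\le r$. By iteration, for $n\geq 1$ and integers $i,j\ge0$,

$$B_{n-m}\le(n/\varepsilon)^jB_{n-i}\qquad\text{whenever }0\le m-i\le jr.\tag{4}$$

We claim that there is an $\alpha'<\alpha$ such that, for large $r$, every $m\ge r-1$ admits integers $i,j$ with

$$0\le i\le r-2,\qquad 0\le m-i\le jr\le2m,\qquad \varepsilon^{-j}\le Ce^{\alpha'm}A_i .\tag{5}$$

Under (i), take $i=0$, $j=\lceil m/r\rceil$ and $\alpha'=2g$.

Under (ii), put $\eta=g/\beta<1$ and $\alpha'=2g/(1+\eta)$. Then $\alpha'>g$, and the assumption on $g$ is equivalent to $\alpha'<\alpha$. For $m=r-1$, take $i=0$ and $j=1$. Otherwise write $m=lr+u$ with $l\ge1$ and $0\le u<r$.

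If $u\ge\eta r$, take $i=0$ and $j=l+1$. Then $gjr/m\le g(l+1)/(l+\eta)\le\alpha'$.

If $u<\eta r$, take $i=\max(u,n_0)$ and $j=l$. Then $\varepsilon^{-j}/A_i\le Ce^{glr+\beta u}$. Since $\beta>g$, the ratio $(glr+\beta u)/(lr+u)$ increases with $u$. At $u=\eta r$ it equals $g(l+1)/(l+\eta)\le\alpha'$. This proves (5).

Put $\delta=(\alpha-\alpha')/4$. For $1\le n\le e^{\delta r}$, (4) and (5) give $B_{n-m}\le Ce^{(\alpha'+2\delta)m}G_n$. Therefore, by (3),

$$e_n\ge G_n\Big(1-C\sum_{m\ge r-1}e^{-2\delta m}\Big)\ge0$$

when $r$ is large.

*Large values of $n$.* Let $n>e^{\delta r}$, and choose $x>0$ with $xP_r'(x)=n$. If $x\le e^g$, then $n\le rM+r^2$, which is impossible for large $r$. Hence $x>e^g$ and $T=\varepsilon x^r>1$. Moreover,

$$N:=\sum_{k=1}^{r-2}|\ell_k|x^k\le M\max\{1,(xe^{-\alpha})^{r-2}\}\le M+C\,\frac Tx\,e^{-(\alpha-g)r}.$$

It follows that $n\le rN+r^2T\le Cr^2T$, so $T\ge e^{\delta r/2}$ for large $r$. Since $T/x=e^{-g}T^{1-1/r}$, we have $r^2N=o(T/x)$ as $r\to\infty$, uniformly in these $n$.

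Keep only the terms of degrees $r-1$ and $r$ in the correction. By (2), for large $r$,

$$W_{P_r}(x,\theta)\ge\Big(\frac{T}{\pi^2x}-\frac{r^2N}2\Big)\theta^2\ge\frac{T}{20x}\,\theta^2 .$$

Take $D=T/(20x)$ and $S=2rT$ in Lemma 2. Its last hypothesis becomes $T^{2-7/r}\ge Cr^{19}$, which holds for large $r$. Thus $e_n>0$. □

## 3. Characterization

We can now describe the distributions that the Hermite models reach. For count distributions, weak convergence and convergence in total variation are equivalent.

**Theorem 1.** *A count distribution is a limit of Hermite distributions if and only if its pgf has no zero in $|t|<1$.*

**Proof.** Convergence in total variation implies uniform convergence of the pgfs on the unit disc. Hermite pgfs have no zeros, and a pgf is not identically zero. Necessity therefore follows from Hurwitz's theorem.

Conversely, suppose that $\Phi$ has no zero in $|t|<1$. For $0<x<1$, the logarithm of the pgf $\Phi(xt)/\Phi(x)$ has radius of convergence at least $1/x>1$. By Proposition 2(i), this pgf is a limit of Hermite pgfs. It converges to $\Phi$ in norm as $x\uparrow1$. □

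Recall that the binomial subsampling $X_p$ of $X$, for $0<p\le1$, has pgf $\Phi(1-p+pt)$.

**Corollary 1.** *Define*

$$p^*=\inf\Big\{\frac{|1-\zeta|^2}{2\operatorname{Re}(1-\zeta)}:\ \Phi(\zeta)=0,\ |\zeta|<1\Big\},$$

*with $p^*=1$ if there is no such zero. Then $p^*>0$, and the distribution of $X_p$ is a limit of Hermite distributions if and only if $p\le p^*$.*

**Proof.** By Theorem 1, the condition is that no zero satisfies $|\zeta-1+p|<p$, that is, $|1-\zeta|^2<2p\operatorname{Re}(1-\zeta)$. Each quotient in the definition of $p^*$ is at least $|1-\zeta|/2$. The zeros stay away from $1$ because $\Phi$ is continuous on the closed disc and $\Phi(1)=1$. □

When $R>1$, the signed approximation $\exp\{\sum_{k=1}^r\ell_k(t^k-1)\}$ has error $O(e^{-\alpha r})$ for every $\alpha<\log R$. The next theorem measures the price of requiring a probability distribution. We use the convention $1/\infty=0$.

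**Theorem 2.** *Let $1<R<\infty$, and define $\gamma\in[\frac12\log R,\log R]$ by*

$$\frac1\gamma=\frac2{\log R}-\frac1{\log Q}.\tag{6}$$

*Then*

$$e^{-\gamma}\le\limsup_{r\to\infty}\Delta_r^{1/r}\le R^{-1/2}.$$

*Suppose also that $\lim p_n^{1/n}$ exists, as it always does when $Q=\infty$. Then the upper limit equals $e^{-\gamma}$, and it is a limit if $R<Q$.*

**Proof.** We begin with the upper bounds. Proposition 2(i) gives $\limsup\Delta_r^{1/r}\le R^{-1/2}$, and this equals $e^{-\gamma}$ when $Q=\infty$. If $Q<\infty$ and $p_n^{1/n}$ converges, its limit is $1/Q$. Then Proposition 2(ii) applies with any $\beta>\log Q$. Letting $\alpha\uparrow\log R$ and $\beta\downarrow\log Q$ gives $\limsup\Delta_r^{1/r}\le e^{-\gamma}$.

For the lower bounds, let $\Psi$ be the pgf of a member of $\mathcal H_r$, and put $\varepsilon=\|\Psi-\Phi\|$. Since $R>1$, the norm $\|1/\Phi\|$ is finite, and we may assume that $\varepsilon\|1/\Phi\|\le1/2$. The series

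$$h=\log\Psi-\log\Phi=\log\{1+(\Psi-\Phi)/\Phi\}=\sum h_kt^k$$

then satisfies

$$\|h\|\le C\varepsilon,\qquad\|\Psi-\Phi-\Phi h\|\le C\varepsilon^2,\qquad h_k=-\ell_k\quad(k>r).\tag{7}$$

In particular, $|\ell_{r+1}|\le C\varepsilon$, so $\limsup\Delta_r^{1/r}\ge1/R$. This settles the case $R=Q$.

Suppose now that $R<Q$. Put $\alpha=\log R$, fix $\beta\in(\alpha,\log Q)$, and write $\Phi\log\Phi=\sum b_nt^n$. We first show that $b_n$ is often positive and not too small.

The function $\Phi$ has finitely many zeros $\zeta$ on $|t|=R$, with multiplicities $m_\zeta$. There is at least one, and none equals $R$ because $\Phi(R)>0$. The difference

$$\log\Phi(t)-\sum_\zeta m_\zeta\log(1-t/\zeta)$$

is analytic in a disc of radius greater than $R$. Hence $|\ell_k|\le Ce^{-\alpha k}$.

For $n>m$, the coefficient of $u^n$ in $(1-u)^m\log(1-u)$ is

$$\frac{(-1)^{m+1}m!}{n(n-1)\cdots(n-m)}.$$

If this function is multiplied by a function $U$ analytic on $|u|\le1$ with $U(1)\ne0$, its coefficients are asymptotically multiplied by $U(1)$ (Flajolet and Sedgewick [4], Theorem VI.12). Apply this at each zero, with $u=t/\zeta$ and $U(u)=\Phi(\zeta u)/(1-u)^{m_\zeta}$. Writing $m=\min m_\zeta$, we obtain

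$$b_n=n^{-m-1}e^{-\alpha n}\{\tau_n+o(1)\},\qquad\tau_n=\sum_{\zeta:\,m_\zeta=m}c_\zeta(R/\zeta)^n,$$

where every $c_\zeta\neq0$ and $\tau_n$ is real.

As $L\to\infty$, the averages of $\tau_n$ and $\tau_n^2$ over $L$ consecutive integers tend to $0$ and $\sum|c_\zeta|^2>0$, uniformly in the starting point. Since $\tau_n$ is bounded, the averages of its positive part stay away from zero. So there is an $L$ such that every sufficiently remote block of $L$ consecutive integers contains an $n$ with

$$b_n\ge cn^{-m-1}e^{-\alpha n}.\tag{8}$$

We now use the fact that $\Psi$ is a pgf. For $n>r$, its $n$th coefficient is non-negative, so (7) gives

$$0\le p_n-b_n+\sum_{k=0}^r(h_k+\ell_k)p_{n-k}+C\varepsilon^2 .$$

Since $p_j\le Ce^{-\beta j}$, it follows that

$$b_n\le C\{\varepsilon^2+\varepsilon e^{-\beta(n-r)}+e^{-\alpha n-(\beta-\alpha)(n-r)}\}.\tag{9}$$

Put $g=\alpha\beta/(2\beta-\alpha)$, and choose $n=(1+g/\beta)r+O(1)$ satisfying (8). Then $\alpha n=2gr+O(1)$ and $\beta(n-r)=gr+O(1)$. The last term of (9) is negligible compared with the right-hand side of (8). Thus, for large $r$, the quantity $y=\varepsilon e^{gr}$ satisfies $y^2+y\ge cr^{-m-1}$.

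This holds uniformly in $\Psi$, so $\liminf\Delta_r^{1/r}\ge e^{-g}$. Finally, $g\to\gamma$ as $\beta\uparrow\log Q$. □

*Remark.* If $R=\infty$, Proposition 2(i) gives $\Delta_r^{1/r}\to0$. If $R=1$, Theorem 1 gives $\Delta_r\to0$, but we have not determined the rate.

**Example 1.** For a binomial distribution with success probability $p\in(0,1)$, we have $R=(1-p)/p$ and $Q=\infty$. It is a limit of Hermite distributions exactly when $p\le1/2$, whatever the number of trials. For $p<1/2$,

$$\Delta_r^{1/r}\to\sqrt{p/(1-p)},$$

whereas signed approximations achieve $p/(1-p)$. Asymptotically, positivity doubles the order needed for a given accuracy.

**Example 2.** The zero-inflated Poisson distribution has pgf $\omega+(1-\omega)e^{\lambda(t-1)}$, with $0<\omega<1$. Put $z=\log\{\omega/(1-\omega)\}$. The zeros nearest to the origin are $1+(z\pm i\pi)/\lambda$. The distribution is therefore a limit of Hermite distributions exactly when $z^2+2\lambda z+\pi^2\ge0$. This holds for all $\lambda$ when $\omega\ge1/2$, and for all $\omega$ when $\lambda\le\pi$.

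**Example 3.** The zero-modified geometric distribution with pgf $(2+t)/(4-t)$ has $p_n=\frac32\,4^{-n}$ for $n\ge1$. Here $R=2$ and $Q=4$, so (6) gives the intermediate rate $\Delta_r^{1/r}\to2^{-2/3}$.

### 3.1. Underdispersion in the $r$th-order Hermite model

The amount of underdispersion that a count model allows is a useful test of its flexibility; see Huang [7]. Let $d_r$ be the infimum of the dispersion index $\sigma^2/\mu$ over the members of $\mathcal H_r$ with $\mu>0$. It is convenient to write $W_P=(1-\cos\theta)w_P$, where

$$w_P(x,\theta)=\sum a_kx^kF_k(\theta),\qquad F_k(\theta)=\frac{\sin^2(k\theta/2)}{\sin^2(\theta/2)}=\sum_{|j|<k}(k-|j|)e^{ij\theta}.$$

The proof of the next lemma uses a quadrature of the kind that appears in M. Riesz's proof of Bernstein's inequality.

**Lemma 3.** *Every member of $\mathcal H_r$ satisfies $2\kappa_3\le3r\sigma^2-\mu$.*

**Proof.** Let $\langle\cdot\rangle$ denote the average over the $r$ points of the circle with $e^{ir\theta}=-1$. Then $\langle e^{ij\theta}\rangle=0$ for $0<|j|<r$. The sequence $s_j=\langle e^{ij\theta}/(1-\cos\theta)\rangle$ is even and satisfies $s_r=-s_0$. Its second difference is $-2$ at $j=0$ and vanishes for $0<|j|<r$. Hence $s_j=r/2-|j|$ for $|j|\le r$.

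For $k\le r$ it follows that

$$\langle F_k\rangle=k,\qquad\Big\langle\frac{F_k}{1-\cos\theta}\Big\rangle=\frac{rk^2}2-\frac{k^3-k}3 .$$

By Lemma 1, $w_P(1,\theta)\ge0$. Since $1/(1-\cos\theta)\ge1/2$, we obtain

$$\frac{r\sigma^2}2-\frac{\kappa_3-\mu}3=\Big\langle\frac{w_P(1,\theta)}{1-\cos\theta}\Big\rangle\ge\frac{\langle w_P(1,\theta)\rangle}2=\frac\mu2.\qquad□$$

**Theorem 3.** *We have $d_1=d_2=d_3=1$ and $d_4<1$. There is an absolute constant $C$ such that, for every $r\ge1$,*

$$\frac1{3r}\le d_r\le\frac Cr .$$

**Proof.** *Lower bound.* Let $P$ define a member of $\mathcal H_r$, and put $\mu(s)=\sum ka_ke^{ks}$. By Lemma 1, $\mu(s)$, $\mu'(s)$ and $\mu''(s)$ are the first three cumulants of a member of $\mathcal H_r$. Thus $\mu'\ge0$ and, by Lemma 3, $2\mu''\le3r\mu'-\mu$.

The function $y(s)=3r\mu'(s)-\mu(0)$ therefore satisfies $y'\le(3r/2)y$ for $s\ge0$. Hence $y(s)\le y(0)e^{3rs/2}$. Since $y$ is bounded below by $-\mu(0)$, we must have $y(0)\ge0$, that is, $3r\sigma^2\ge\mu$.

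*Small orders.* Let $r\le3$. In $W_P\ge0$, letting $x\to0$ gives $a_1\ge0$, and letting $x\to\infty$ gives $a_3\ge0$. Letting $x\to\infty$ with $\theta=2\pi/3$ gives $a_2\ge0$. So $\sigma^2\ge\mu$, with equality for the Poisson distribution.

For $r\ge4$, Proposition 1 with $\eta\to0$ shows that

$$d_r\le\frac{\sum k^2a_k}{\sum ka_k}\qquad\text{whenever }\deg P\le r,\quad W_P\ge0,\quad\sum ka_k>0.\tag{10}$$

For $P(t)=t-t^2/20+t^3+t^4$, (2) gives

$$W_P\ge\theta^2\{\pi^{-2}\max(x,x^3)-x^2/10\}\ge0.$$

The polynomial $P(t/100)$ then also has $W\ge0$, and it has $\sum ka_k>0>\sum k(k-1)a_k$. Hence $d_4<1$.

*Upper bound.* Since $d_r\le1$, we may suppose that $m=\lfloor r/2\rfloor\ge8$. The polynomial $4t-t^2$ has $\sum ka_k=2$ and $\sum k^2a_k=0$, but it violates $W\ge0$ for $x>1$. We correct it by setting

$$P(t)=4t-t^2+\frac{32}mH(t),\qquad H(t)=8t+U(t)+200V(t),$$

where

$$U(t)=\sum_{k=1}^m\frac1k\Big(t-\frac{t^k}{k^2}\Big),\qquad V(t)=\frac1{m^3}\sum_{k=m+1}^{2m}t^k .$$

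The polynomial $U$ contributes nothing to $\sum k^2a_k$, and a non-negative amount to $\sum ka_k$. So $P$ has $\sum ka_k\ge2$ and $\sum k^2a_k\le C/m$. By (10), it suffices to prove that $w_P\ge0$.

Since $F_k\le k^2$, we have $w_{4t-t^2}\ge4x(1-x)$, and $w_U\ge0$ for $x\le1$. This settles the case $x\le1$. For $x\ge1$ and $0<\theta\le\pi$, put

$$\varphi=\theta/2,\qquad K=\min(m,1/\sin\varphi),\qquad Z=x^mK^2/m^2 .$$

Then $1\le K\le m$, and $F_k\le\min(k^2,K^2)$ for $k\le m$.

To bound $w_V$, start from

$$\sum_{k=m+1}^{2m}\sin^2k\varphi\ge\frac12\Big(m-\frac{|\sin m\varphi|}{\sin\varphi}\Big).$$

If $m\sin\varphi\ge2$, the right-hand side is at least $m/4$. Otherwise $m\varphi<\pi$, and it equals $\frac12\sum_{j=1}^m\{1-\cos(m+1-2j)\varphi\}$, which is at least $m^3\varphi^2/(4\pi^2)$ by (2). In both cases $\sum_{k=m+1}^{2m}F_k\ge mK^2/40$, and so

$$w_V\ge Z/40.\tag{11}$$

To bound $w_U$, write

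$$w_U\ge\sum_{k=1}^m\frac1k\Big(1-\frac{F_k}{k^2}\Big)-\sum_{k=1}^m(x^k-1)\frac{F_k}{k^3}.\tag{12}$$

The terms of the first sum are non-negative, and $K^2\sum_{k>K}k^{-3}\le3/2$. Keeping only $k>K$ shows that this sum is at least $\log(m/K)-3$.

For the second sum, use the elementary inequality $e^v\le3+2\sum_{j\ge3}v^j/j!$ for $v\ge0$. It gives $x^k-1\le2+2(k/m)^3x^m$ for real $k\in[0,m]$. Since $(x^k-1)/k$ increases with $k$, the terms with $k\le K$ contribute at most $x^K-1\le2+2Z$. The terms with $k>K$ contribute at most $3+2Z$. Therefore (12) yields $w_U\ge\log(m/K)-8-4Z$.

Combining this with (11), and using $Z\ge\frac12\log Z$, we find

$$w_H\ge\log(m/K)+Z\ge\max\Big(\frac m2\log x,\ \frac{x^m}{m^2}\Big).$$

For $1\le x\le2$ this gives $(32/m)w_H\ge16\log x\ge4x(x-1)$. For $x\ge2$ it gives $(32/m)w_H\ge32x^m/m^3\ge4x^2$, because $2^{m+1}\ge m^3$ for $m\ge8$. In both cases $w_P\ge0$. □

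Thus the Hermite models allow any positive dispersion index $d$ to be reached or undercut, and the least order that does so grows like $1/d$ as $d\to0$. We have not determined the best constants in Theorem 3.
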